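# Bayesian Reinforcement Learning with Finite Lifetime Cognitive Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions that demand effort at first often become automatic with practice. Capacity-limited Bayesian reinforcement learning measures the effort behind one decision by the mutual information between the environment and a target action. We ask how much of this information an agent uses over its entire life. For an agent that pays a fixed price $\lambda\le 1$ per nat in a $K$-armed bandit, we prove that the expected total over an infinite horizon is $O(K/\lambda^2)$. This holds for every prior when rewards are bounded, and for every prior with 1-sub-Gaussian marginals when they are Gaussian. The agent's lifetime regret against its own targets is $O(K/\lambda)$, whereas earlier bounds grow with the square root of the horizon. Both orders are optimal. In the standard Gaussian bandit, as $\lambda\to0$, abandoning a suboptimal arm takes $(\tfrac32-2\log2+o(1))/\lambda^2$ nats, whatever the arm's gap. Thompson Sampling, by contrast, uses infinitely many. We also bound the lifetime load polynomially in episodic Markov decision processes.

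## 1 Introduction

A theory of bounded cognition should describe how effort changes with experience. People deliberate over unfamiliar choices and make familiar ones with little thought. A normative model ought to say whether this transition must occur and how much deliberation precedes it.

Arumugam, Ho, Goodman, and Van Roy (2023), building on Arumugam and Van Roy (2021), provide a model in which these questions are precise. Their agent passes its Bayesian beliefs through a channel that trades expected reward against mutual information, and they interpret the rate of this channel as *cognitive load*. Their Figure 6 shows rates that decay as the agent learns. Their theory, however, bounds the information that the agent *acquires* about its targets. An agent can acquire a nat once and use it in every later decision, so those bounds do not settle how much information it *uses*.

This paper studies the area under the rate curve, which we call the *lifetime cognitive load*. It is not evident that the area is finite. Posterior concentration bounds the load attached to the $n$th pull of an arm by a quantity of order $1/n$, which is not summable. We show that a second effect makes the sum converge. When a well-informed agent still finds information worth paying for, its next observation is expected to improve its decision-rule, and the total available improvement is bounded.

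We proceed in two parts. First, we collect the properties of a single capacity-limited decision. We then follow the agent over time, obtaining the optimal order of the lifetime load in multi-armed bandits (Theorem 1), its exact asymptotics in Gaussian bandits (Theorem 2), and a polynomial bound in episodic reinforcement learning (Theorem 3). The discussion compares these results with earlier work, and the appendices contain their proofs.

## 2 The Cognitive Load of a Single Decision

This section reviews the optimal decision-rule and relates its rate to a form of regret. Logarithms are natural, and $C$ denotes a universal constant whose value may change between occurrences.

### 2.1 Choice with a Price on Information

An unknown environment $\mathcal E$ determines integrable mean rewards $\mu_1,\dots,\mu_K$. A decision-rule $\delta(a\mid\mathcal E)$ generates a *target action* $\widetilde A$. Given a price $\lambda>0$, the agent chooses $\delta$ to maximize

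$$\mathbb E[\mu_{\widetilde A}]-\lambda\,\mathbb I(\mathcal E;\widetilde A)\tag{1}$$

under its current beliefs. This is Equation 3 of Arumugam et al. (2023) with mean reward as the utility. Their Algorithm 2, BLASTS, approximates its solution. We study the exact solution, and write $\beta=1/\lambda$ and $B=\max\{1,\beta\}$.

The following characterization is standard (Cover and Thomas, 2006; Matějka and McKay, 2015; Caplin et al., 2019).

**Fact 1.** *Let $V=\max_{p}\mathbb E\log\sum_a p_ae^{\beta\mu_a}$, where $p$ ranges over distributions on arms. The maximum of (1) is $\lambda V$. The marginal $q$ of any optimal target attains $V$. Setting $W=\sum_a q_ae^{\beta\mu_a}$ and $L_a=e^{\beta\mu_a}/W$, we have*

$$\delta(a\mid\mathcal E)=q_aL_a,\qquad \mathbb E L_a\le1\ \text{ for all }a,\qquad \mathbb E L_a=1\ \text{ if }q_a>0.$$

*Proof.* For any $\delta$ and $p$, Jensen's inequality gives

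$$\beta\,\mathbb E\mu_{\widetilde A}-\mathbb E D_{\rm KL}(\delta(\cdot\mid\mathcal E)\,\|\,p)\le\mathbb E\log\sum_ap_ae^{\beta\mu_a},$$

with equality exactly when $\delta(a\mid\mathcal E)\propto p_ae^{\beta\mu_a}$. The expected divergence is minimized when $p$ is the marginal of $\widetilde A$, where it equals the mutual information. This proves everything except $\mathbb EL_a\le1$. Moving $q$ toward arm $a$ shows that $\epsilon^{-1}\mathbb E\log(1+\epsilon(L_a-1))\le0$. Let $\epsilon\downarrow0$ and apply monotone convergence. ∎

### 2.2 Load and Satisficing Regret

For an arm with $q_a>0$, conditioning on $\widetilde A=a$ gives the expectation $\mathbb E^a[X]=\mathbb E[L_aX]$. Define

$$\kappa_a=\mathbb E^a\log L_a,\qquad g_a=\mathbb E^a\mu_a-\mathbb E\mu_a,\qquad I=\sum_aq_a\kappa_a,\qquad G=\sum_aq_ag_a,$$

where terms with $q_a=0$ are omitted. Then $I=\mathbb I(\mathcal E;\widetilde A)$ is the cognitive load, and $q_a\kappa_a$ is the part attributable to arm $a$. Since $L_a\le1/q_a$, we have $0\le\kappa_a\le\log(1/q_a)$.

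The agent acts by feeding a sample from its beliefs into $\delta$, so its action is an independent draw from $q$. Hence $G$ is its expected shortfall relative to its target, the *satisficing regret* of Russo and Van Roy (2022). The identity below is the one Aminian et al. (2021) proved for the Gibbs algorithm.

**Fact 2.** $\;I\le\sum_aq_a\mathbb E[(L_a-1)\log L_a]=\beta G.$

*Proof.* The inequality holds because $\mathbb E\log L_a\le0$. For the identity, substitute $\log L_a=\beta\mu_a-\log W$ and use $\sum_aq_a(L_a-1)=0$. ∎

## 3 The Cognitive Load of a Lifetime

We now let the agent learn, first in multi-armed bandits and then in episodic Markov decision processes (MDPs).

### 3.1 Multi-Armed Bandit

#### 3.1.1 Problem Formulation

The environment is drawn from a known prior. Given $\mathcal E$, each arm has its own independent row of i.i.d. observations, and the $n$th pull of an arm reveals the $n$th entry of its row. We call the collection of rows the *table*. Each observation contains a reward with mean $\mu_a$ and may also contain side information. We assume one of the following.

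- **Bounded rewards.** Rewards lie in $[0,1]$, and the prior is arbitrary.
- **Gaussian rewards.** Rewards have law $\mathcal N(\mu_a,1)$, and the prior satisfies $\mathbb Ee^{s(\mu_a-\mathbb E\mu_a)}\le e^{s^2/2}$ for all $a$ and $s$.

In both cases the prior may couple the arms arbitrarily.

Let $H_t$ be the history before period $t$, let $\mathbb E_t=\mathbb E[\,\cdot\mid H_t]$, and let $N_{t,a}$ count the earlier pulls of $a$. In period $t$ the agent maximizes (1) under its posterior, breaking ties measurably. It then draws $A_t\sim q_t$ using fresh randomness. A subscript $t$ on any quantity from Section 2 refers to this decision. The lifetime cognitive load is $\sum_{t\ge1}I_t$.

#### 3.1.2 A Horizon-Free Bound

**Theorem 1.** *For every $K$, every $\lambda>0$, and every prior as above,*

$$\mathbb E\sum_{t=1}^\infty G_t\le CKB,\qquad \mathbb E\sum_{t=1}^\infty I_t\le CK\beta B.$$

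*For $\lambda\le1$, these bounds are $CK/\lambda$ and $CK/\lambda^2$.*

The theorem needs no gap between the arms, so it covers priors under which the best arms are exactly tied. It also bounds regret and information cost together. Let $\mathcal R_1(D)$ be the prior rate-distortion function for the distortion $\mu^\star-\mu_a$, where $\mu^\star=\max_a\mu_a$.

**Corollary 1.** *For every $T$ and every $D\ge0$,*

$$\mathbb E\sum_{t=1}^T\big(\mu^\star-\mu_{A_t}+\lambda I_t\big)\le CKB+T\big(D+\lambda\mathcal R_1(D)\big).$$

*Proof.* By Fact 1, the $t$th summand has conditional mean $G_t+\mathbb E_t\mu^\star-\lambda V_t$. As a maximum of martingales, $V_t$ is a submartingale, so $\mathbb EV_t\ge V_1$. Finally, $\mathbb E\mu^\star-\lambda V_1\le D+\lambda\mathcal R_1(D)$. ∎

#### 3.1.3 The Cost of Abandoning an Arm

Take independent $\mathcal N(0,1)$ priors, Gaussian rewards, and no side information. Condition on a vector of true means $\bar\mu$ with a unique best arm, and let $\Delta_a=\max_b\bar\mu_b-\bar\mu_a$. Put

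$$c_\star=\tfrac32-2\log2\approx0.1137.$$

**Theorem 2.** *Fix $K\ge2$ and $\bar\mu$. As $\lambda\to0$, the following limits hold in probability for every suboptimal arm $a$:*

$$\lambda^2\sum_{t=1}^\infty q_{t,a}\kappa_{t,a}\to c_\star,\qquad \lambda^2\sum_{t=1}^\infty I_t\to(K-1)c_\star,$$

$$\lambda N_{\infty,a}\to\frac1{2\Delta_a},\qquad \lambda N_{\lceil e^{x/\lambda}\rceil,a}\to\frac{2x}{(\Delta_a+x)^2}\quad\text{for each }x\in(0,\Delta_a).$$

*In the same bandit, the lifetime load of Thompson Sampling $(\lambda=0)$ is infinite almost surely.*

By Fatou's lemma, $\liminf_{\lambda\to0}\lambda^2\,\mathbb E\sum_tI_t\ge(K-1)c_\star$ under this prior. Together with Fact 2, this shows that both orders in Theorem 1 are optimal.

The gap does not appear in the first limit. A poor arm receives few pulls, each associated with a large load, while a nearly optimal arm receives many cheap ones. The two effects cancel exactly. To leading order, each suboptimal arm costs $1/(2\lambda)$ in lost reward and $c_\star/\lambda$ in payments for information. The ratio of the second cost to the first is always $3-4\log2\approx0.227$.

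The last limit says that, at time $T=e^{x/\lambda}$,

$$N_{T,a}\sim\frac{2\log T}{(\Delta_a+\lambda\log T)^2}.$$

This is the allocation of Lai and Robbins (1985) with each gap enlarged by $\lambda\log T$. Exploration ends when the enlargement reaches the gap itself. These limits describe typical runs, so they do not conflict with lower bounds on expected regret.

### 3.2 Episodic Reinforcement Learning

Consider an MDP with $S$ states, $A$ actions, horizon $H$, and a known initial distribution. Its time-homogeneous transitions and its deterministic rewards in $[0,1]$ are drawn from an arbitrary prior. Arumugam et al. (2023) mention a channel from the MDP directly to a policy, although the analysis they review compresses the MDP instead. We use the direct channel. The arms are the $A^{SH}$ deterministic non-stationary policies, a period is an episode, the observation is the trajectory, and the reward is the return divided by $H$.

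Theorem 1 already makes the lifetime load finite. The structure of the MDP removes the exponential dependence on $SH$.

**Theorem 3.** *For every prior and every $\lambda>0$,*

$$\mathbb E\sum_{t=1}^\infty I_t\le B\,\mathbb E\sum_{t=1}^\infty G_t\le CS^2AH^4B^2\log(2SHB).$$

We do not claim that these powers of $S$ and $H$ are optimal.

## 4 Discussion

### 4.1 Related Work on Information, Attention, and Learning

The closest work is that of Arumugam and Van Roy (2021). Using squared regret as the distortion, they show that the optimized rate-distortion loss falls in expectation for two reasons. The agent learns about its current target, and it can switch to a better one. They quantify the first effect and combine it with the information ratio of Russo and Van Roy (2016). Applied to (1), that argument gives $\mathbb E\sum_{t\le T}G_t=O(\sqrt{KT\log K})$. Our Lemma 2 quantifies the gain from switching targets, and this removes the horizon. We know of no earlier horizon-free bound on either sum in Theorem 1.

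Dong and Van Roy (2018), Russo and Van Roy (2022), and Shufaro et al. (2025) also relate regret to acquired information. Steiner et al. (2017) study a forward-looking, rationally inattentive agent that buys signals about the true state and remembers them. Our agent is myopic and pays again for every decision. Policy compression (Lai and Gershman, 2021; Wu and Sims, 2026) prices a different channel, the one from states to actions. For the typical pull counts of Thompson Sampling itself, see Han (2026).

Our proofs borrow several tools. Bounding selection bias by a divergence follows Russo and Zou (2016). The comparison step in Lemma 2 uses the reinforcement rule of Cross (1973). Appendix C uses a simulation argument of the kind introduced by Kearns and Singh (2002).

### 4.2 Scope of the Results

We have assumed exact inference, exact optimization of (1), and a stationary environment. Our theorems do not cover the squared distortion, or versions of BLASTS with finitely many samples or iterations. The constant in Theorem 1 is universal but very large, and we have not tried to reduce it. Load always means the rate of the agent's channel. It excludes the work of updating beliefs and of finding that channel.

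### 4.3 Conclusion

Any positive price on information gives this agent a finite lifetime cognitive load, without any separate mechanism for forming habits. In Gaussian bandits with cheap information, the total load grows with the number of rejected options and is insensitive to how poor they are. This is a prediction that behavioral experiments could test.

## A Proof of Theorem 1

We first collect notation and standard inequalities. Lemma 2 then handles arms that have been pulled many times, and Lemma 3 handles the others. We drop the subscript $t$ when the period is fixed.

Let $w_t(X)$ be the least $w$ such that $\mathbb E_te^{s(X-\mathbb E_tX)}\le e^{s^2w^2/2}$ for all $s$. Let $\|X\|_t=\inf\{\sigma>0:\mathbb E_te^{X^2/\sigma^2}\le e\}$. Both satisfy the triangle inequality. The usual sub-Gaussian equivalences (Vershynin, 2018, Sections 2.5–2.6) give, for $1\le p\le8$ and $H_t$-measurable $c$,

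$$\mathbb E_t|X-\mathbb E_tX|^p\le Cw_t(X)^p,\qquad w_t(X)\le C\|X-c\|_t.$$

Jensen's inequality gives

$$\|X\|_t^2\le1+\log\mathbb E_te^{X^2},\tag{2}$$

$$\mathbb E_t^aX\le\kappa_{t,a}+\log\mathbb E_te^X.\tag{3}$$

The reward noise is 1-sub-Gaussian. So if $c$ averages the rewards in $n$ fixed entries of row $a$, then

$$\mathbb E\big[e^{n(\mu_a-c)^2/4}\,\big|\,\mathcal E\big]\le\sqrt2.\tag{4}$$

Write $m_{t,a}=\mathbb E_t\mu_a$ and $\omega_{t,a}=Bw_t(\mu_a)$. Taking $X=4B(\mu_a-m_a)$ in (3) yields

$$Bg_a\le\kappa_a/4+2\omega_a^2.\tag{5}$$

Define the gain from re-optimizing as $\gamma_t=\mathbb E_tV_{t+1}-V_t\ge0$. Since $\beta\mathbb E_t\mu^\star-\log K\le V_t\le\beta\mathbb E_t\mu^\star$, telescoping gives

$$\mathbb E\sum_t\gamma_t\le\log K.\tag{6}$$

To account for individual pulls, define for each nonnegative adapted process $X_t$

$$\langle X\rangle_{a,n}=\mathbb E\sum_tq_{t,a}\mathbf 1\{N_{t,a}=n\}X_t=\mathbb E\sum_t\mathbf 1\{A_t=a,\,N_{t,a}=n\}X_t.$$

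At most one indicator in the last sum is nonzero, so $\langle1\rangle_{a,n}\le1$.

Suppose that $\Xi\ge1$ is, on each event $\{N_{t,a}=n\}$, a function of $H_t$, $\mathcal E$, and the table. On that event it is independent of $A_t$ given $H_t$, so $\langle\mathbb E_t\Xi\rangle_{a,n}\le\mathbb E\Xi$. Thus $\zeta_t=1+\log\mathbb E_t\Xi$ satisfies

$$\langle\zeta\rangle_{a,n}\le2+\log\mathbb E\Xi,\qquad\langle\zeta^2\rangle_{a,n}\le C\,\mathbb E\Xi.\tag{7}$$

**Lemma 1.** *With $\bar n=\max\{n,1\}$, we have $\langle\omega_a^4\rangle_{a,n}\le CB^4/\bar n^2$.*

*Proof.* Let $c$ be the average of the first $n$ rewards of arm $a$, or its prior mean if $n=0$. Then $\Xi=e^{\bar n(\mu_a-c)^2/4}$ has mean at most $\sqrt2$. When $N_{t,a}=n$, the value $c$ is known, and (2) gives $\omega_{t,a}^2\le CB^2\zeta_t/\bar n$. Apply (7). ∎

The next lemma replaces the square in (5) by a fourth power, which Lemma 1 makes summable. The price is a multiple of $\gamma$.

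**Lemma 2.** *Fix a period, a set of arms $\mathcal O$, and $r\ge1/2$. Let $u=\sum_{a\notin\mathcal O}q_a$. Then*

$$B\sum_{a\in\mathcal O}q_ag_a\le\frac{BG}2+Ce^{69r}B^2\gamma+C\sum_{a\in\mathcal O}q_a\min\Big\{\omega_a^2,\frac{\omega_a^4}r\Big\}+2ru.$$

*Proof.* Let $\mathcal P=\{a\in\mathcal O:q_a>0,\ \omega_a^2\le r\}$. If $q(\mathcal P)<1/2$, then

$$\sum_{\mathcal P}q_a\omega_a^2\le r(1-q(\mathcal P))\le ru+\sum_{\mathcal O\setminus\mathcal P}q_a\omega_a^2,$$

and the claim follows from (5) and $I\le BG$.

Assume now that $q(\mathcal P)\ge1/2$. Applying (5) on $\mathcal O\setminus\mathcal P$, it suffices to prove

$$B\sum_{\mathcal P}q_ag_a\le\frac{BG}4+Ce^{69r}B^2\gamma+\frac Cr\sum_{\mathcal P}q_a\omega_a^4.\tag{8}$$

*Step 1: a second-moment bound.* Put

$$X_a=\beta(\mu_a-m_a),\qquad \overline W=\sum_{\mathcal P}q_be^{\beta m_b},\qquad p_a=q_ae^{\beta m_a}/\overline W.$$

The variable $F=\sum_{\mathcal P}q_bL_b$ lies in $[0,1]$ and has mean at least $1/2$. For $a\in\mathcal P$, Cauchy–Schwarz gives

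$$\tfrac14\le\mathbb E_t[L_a]\,\mathbb E_t[F^2/L_a]\le\mathbb E_t[F/L_a]=\sum_{b\in\mathcal P}q_b\mathbb E_te^{\beta(\mu_b-\mu_a)}\le e^{2r}\,\overline We^{-\beta m_a}.$$

So, with $R=4e^{2r}$, we have $e^{\beta m_a}\le R\overline W$ and $p_a\le Rq_a$.

Jensen's inequality gives $W\ge\overline W\exp(\sum_{\mathcal P}p_bX_b)$. Hence $L_a\le Re^{Z_a}$, where $Z_a=X_a-\sum_{\mathcal P}p_bX_b$. This variable is centered, and

$$w_t(Z_a)\le\nu_a:=\omega_a+\sum_{\mathcal P}p_b\omega_b\le2\sqrt r,\qquad\sum_{\mathcal P}q_a\nu_a^4\le8(1+R)\sum_{\mathcal P}q_a\omega_a^4.$$

On $\{Z_a\le1\}$, the inequality $|x-1|\le\max\{1,x\}|\log x|$ gives $(L_a-1)^2\le eR(L_a-1)\log L_a$. On $\{Z_a>1\}$, we have $(L_a-1)^2\le R^2e^{2Z_a}Z_a^4$. Cauchy–Schwarz gives $\mathbb E_t[e^{2Z_a}Z_a^4]\le Ce^{16r}\nu_a^4$. By Fact 2, there is therefore a universal $C_0\ge1$ such that

$$\chi:=\sum_{\mathcal P}q_a\mathbb E_t(L_a-1)^2\le C_0e^{22r}\Big(BG+\sum_{\mathcal P}q_a\omega_a^4\Big).\tag{9}$$

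*Step 2: a feasible next decision.* Set $\alpha=e^{-23r}/(8C_0)$ and $\epsilon=\alpha^2/B$. For each arm there is a statistic $\xi_a\in[0,1]$ of its next reward $Y$, and a constant $b_0$, such that

$$\big|\mathbb E_t[\xi_a\mid\mathcal E]-b_0-\alpha(\mu_a-m_a)\big|\le\alpha^2(\mu_a-m_a)^2.$$

For bounded rewards take $\xi_a=\alpha Y$. For Gaussian rewards take $\xi_a=\Phi((Y-m_a)/\sigma)$, where $\Phi$ is the standard normal distribution function and $2\pi(1+\sigma^2)=\alpha^{-2}$. Its conditional mean is $\Phi(\sqrt{2\pi}\,\alpha(\mu_a-m_a))$, and $|\Phi''|\le1/4$ gives the estimate.

If the agent pulls $a\in\mathcal P$, let $q'=q+\epsilon\xi_a(\mathbf 1_a-q)$, where $\mathbf 1_a$ is the point mass at $a$. Otherwise let $q'=q$. The distribution $q'$ is feasible in the definition of $V_{t+1}$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $\mathbb E_tL_a=1$, we obtain

$$\begin{aligned}\gamma&\ge\sum_{\mathcal P}q_a\mathbb E_t\log\big(1+\epsilon\xi_a(L_a-1)\big)\\&\ge\epsilon\alpha\sum_{\mathcal P}q_ag_a-\epsilon\alpha^2\sum_{\mathcal P}q_a\mathbb E_t\big[|L_a-1|(\mu_a-m_a)^2\big]-\epsilon^2\chi.\end{aligned}$$

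Multiply by $B^2/\alpha^3$, and use $B|L_a-1|x^2\le(L_a-1)^2+B^4x^4$ with $x=\mu_a-m_a$. This gives

$$B\sum_{\mathcal P}q_ag_a\le\alpha^{-3}B^2\gamma+2\alpha\chi+C\alpha\sum_{\mathcal P}q_a\omega_a^4.$$

Now (9) and $e^{-r}\le1/r$ imply (8). ∎

For the rest of this appendix, let $\Omega_j=B^22^{-j}$. Let $J\ge0$ be the least integer with $\Omega_J\le1+(\log K)/100$, and set $r=\Omega_J\ge1/2$. Define

$$\mathcal O_t=\{a:N_{t,a}\ge2^J\},\qquad u_t=\sum_{a\notin\mathcal O_t}q_{t,a}.$$

The sets $\mathcal O_t$ increase with $t$. Counting pulls gives

$$r\,\mathbb E\sum_tu_t\le rK2^J=KB^2.\tag{10}$$

Applying (5) outside $\mathcal O_t$ would cost order $B^2$ for each doubling of each arm's count, and so lose a logarithm. The next lemma avoids this loss by a dichotomy. If $u_t$ has never been very small, then $\kappa_a\le\log(1/q_a)$ limits the load. If it has been very small, the optimality condition at that earlier time restricts all later posteriors.

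**Lemma 3.** $\displaystyle\;\mathbb E\sum_t\sum_{a:\,1\le N_{t,a}<2^J}q_{t,a}B|g_{t,a}|\le CKB^2.$

*Proof.* We may assume $J\ge1$, in which case $1+\log K\le200r$.

*Step 1: batches.* For $0\le j\le J$, let $c_{a,j}$ average the rewards of arm $a$ with indices in $(\lfloor2^{j-1}\rfloor,2^j]$. Set $M_{a,j}=B|\mu_a-c_{a,j}|$ and $M=\max_bM_{b,J}$. By (4),

$$\mathbb E\big[e^{M_{a,j}^2/(8\Omega_j)}\,\big|\,\mathcal E\big]\le\sqrt2.$$

For $j<J$, call $(a,j)$ *prepared* if some period $s$ has both $N_{s,a}\le\lfloor2^{j-1}\rfloor$ and $u_s\le e^{-50\Omega_j}$. At the first such $s$, define

$$F_s=\sum_{b\in\mathcal O_s}q_{s,b}L_{s,b},\qquad h=L_{s,a}+e^{50\Omega_j}(1-F_s).$$

Set $h=0$ if $(a,j)$ is unprepared. By Fact 1, $\mathbb E_sh\le2$. No entry of the batch defining $c_{a,j}$ has been read before period $s$. Conditioning on $(H_s,\mathcal E)$ therefore shows that

$$\Xi=e^{M^2/(8r)}+(1+h)e^{M_{a,j}^2/(8\Omega_j)}\quad\text{satisfies}\quad\mathbb E\Xi\le\sqrt2(K+3).$$

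Once $N_{t,a}\ge2^j$, preparedness is determined by $H_t$, and $h$ is determined by $(H_t,\mathcal E)$. So (7) applies to $\zeta_t=1+\log\mathbb E_t\Xi$ and gives $\langle\zeta\rangle_{a,n}\le Cr$ for $2^j\le n<2^{j+1}$.

*Step 2: one pull.* Fix a period with $q_a>0$ and $2^j\le N_{t,a}<2^{j+1}$, where $j<J$. Write $\Omega=\Omega_j\ge2r$ and $z_a=\log(u_t/q_a)\ge0$. We claim that

$$\begin{aligned}B|g_a|\le{}&C\Big(\sqrt{\Omega\zeta}+\sqrt{\Omega z_a}+\Omega^{3/4}r^{1/4}\Big)\\&+C\,\mathbf 1\{(a,j)\text{ unprepared}\}\sqrt{\Omega\min\{\Omega,\log(1/u_t)\}}.\end{aligned}\tag{11}$$

By (3),

$$\mathbb E_t^aM_{a,j}^2\le8\Omega(\kappa_a+\zeta),\qquad\mathbb E_t^aM^2\le8r(\kappa_a+\zeta).\tag{12}$$

The same bounds hold under $\mathbb E_t$ with $\kappa_a$ omitted. Since $c_{a,j}$ is known,

$$B|g_a|\le\mathbb E_t^aM_{a,j}+\mathbb E_tM_{a,j}\le C\sqrt{\Omega(\kappa_a+\zeta)}.\tag{13}$$

Also $\kappa_a\le\log(1/u_t)+z_a$. This proves (11) when $u_t>1/2$, so assume $u_t\le1/2$.

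Put $c_b=c_{b,J}$ for $b\in\mathcal O_t$, and $c_a=c_{a,j}$. For $b\in\mathcal O_t\cup\{a\}$, define

$$Z_b=M+B|\mu_b-c_b|,\qquad\rho_b=\frac{e^{\beta c_b}}{\sum_{b'\in\mathcal O_t}q_{b'}e^{\beta c_{b'}}}.$$

With $F=\sum_{\mathcal O_t}q_bL_b\le1$, we have $\rho_bFe^{-Z_b}\le L_b\le\rho_be^{Z_b}$. Since $\mathbb E_tF\ge1/2$, Jensen's inequality under the density $F/\mathbb E_tF$ gives

$$1\ge\mathbb E_tL_b\ge\tfrac12\rho_be^{-2\mathbb E_tZ_b}.$$

Therefore

$$\log L_b\le Z_b+2\mathbb E_tZ_b+\log2.\tag{14}$$

For $b=a$, use $2Z_a\le M_{a,j}^2/(16\Omega)+M^2/(16r)+24\Omega$. Cauchy–Schwarz then gives $\log\mathbb E_te^{2Z_a}\le24\Omega+\zeta$. Moreover $\mathbb E_tZ_a\le\sqrt{8\Omega\zeta}+\sqrt{8r\zeta}\le\frac52(\Omega+\zeta)$. Hence

$$\kappa_a\le\log\mathbb E_tL_a^2\le34\Omega+13\zeta.$$

If $\zeta\ge\Omega$, then (13) proves (11). Otherwise

$$\kappa_a\le\log\mathbb E_tL_a^2\le50\Omega.\tag{15}$$

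For an unprepared pair, (13) and the two upper bounds on $\kappa_a$ again prove (11).

It remains to treat a prepared pair with $\zeta<\Omega$. Its preparation time satisfies $s<t$. The variable $h$ is a convex combination of $L_{s,a}/F_s$ and $e^{50\Omega}$, so it is at least their minimum. By (14) and $\mathcal O_s\subseteq\mathcal O_t$,

$$\frac{L_{t,a}}{L_{s,a}/F_s}=\frac{F_sW_s}{W_t}=\sum_{b\in\mathcal O_s}q_{s,b}L_{t,b}\le2e^{2M+4\mathbb E_tM}.$$

It follows that

$$\log(L_{t,a}/h)\le2M+4\mathbb E_tM+\log2+e^{-50\Omega}L_{t,a}.$$

By (12) and (15), the right side has $\mathbb E_t^a$-mean at most $C\sqrt{r\Omega}$. Now apply (3) to $X=\log h+M_{a,j}^2/(8\Omega)$, recalling that $\kappa_a=\mathbb E_t^a\log L_{t,a}$:

$$\frac{\mathbb E_t^aM_{a,j}^2}{8\Omega}\le\mathbb E_t^a\log(L_{t,a}/h)+\zeta\le C\sqrt{r\Omega}+\zeta.$$

The first inequality in (13) completes the proof of (11).

*Step 3: summation.* We have $\langle\sqrt{\Omega_j\zeta}\rangle_{a,n}\le C\sqrt{\Omega_jr}\le C\Omega_j^{3/4}r^{1/4}$. Young's inequality gives $\sqrt{\Omega_jz_a}\le\Omega_j^{3/4}r^{1/4}+z_a^{3/2}r^{-1/2}$. For each arm,

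$$\sum_{j<J}2^j\Omega_j^{3/4}r^{1/4}=B^2\sum_{j<J}2^{(j-J)/4}\le CB^2.$$

Under the distribution $q_a/u_t$ on arms outside $\mathcal O_t$, the mean of $e^{z_a}$ is at most $K$. Thus

$$\sum_{a\notin\mathcal O_t}q_az_a^{3/2}r^{-1/2}\le Cu_t(1+\log K)^{3/2}r^{-1/2}\le Cru_t.$$

By (10), the first line of (11) contributes at most $CKB^2$ in total.

For the second line, replace $q_{t,a}$ by $\mathbf 1\{A_t=a\}$ inside the expectation and argue pathwise. Let $j^\star<J$ be the largest index for which $(a,j^\star)$ is unprepared, if there is one.

A pull in a block $j\le j^\star-2$ has $N_{t,a}<2^{j^\star-1}$, so $\log(1/u_t)<50\Omega_{j^\star}$. For $j\in\{j^\star-1,j^\star\}$, we have $\Omega_j\le2\Omega_{j^\star}$. The total for arm $a$ is therefore at most

$$C\sum_{j\le j^\star}2^j\sqrt{\Omega_j\Omega_{j^\star}}=CB^2\sum_{j\le j^\star}2^{(j-j^\star)/2}\le CB^2.$$

Summing over arms proves the lemma. ∎

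*Proof of Theorem 1.* Split $BG_t$ according to whether $N_{t,a}=0$, $1\le N_{t,a}<2^J$, or $N_{t,a}\ge2^J$.

- By (5) and Lemma 1, the first class contributes at most $BG_t/4$, plus terms of total expectation at most $CKB^2$.
- Lemma 3 handles the second class.
- For the third, apply Lemma 2 with $\mathcal O=\mathcal O_t$, followed by (6), Lemma 1, and (10).

For every finite $T$, we obtain

$$B\,\mathbb E\sum_{t\le T}G_t\le\frac34B\,\mathbb E\sum_{t\le T}G_t+Ce^{69r}B^2\log K+\frac{CKB^4}r\sum_{n\ge2^J}\frac1{n^2}+CKB^2.$$

Here $e^{69r}\log K\le e^{69}K^{0.69}\log K\le CK$ and $r2^J=B^2$. The left side is finite, because $\mathbb EG_t\le2\,\mathbb E\max_a|\mu_a|$. Rearranging and letting $T\to\infty$ proves the first bound. Fact 2 gives the second. ∎

## B Proof of Theorem 2

Let arm 1 be the best arm. After $n$ pulls, arm $b$ has posterior $\mathcal N(m_b(n),1/(n+1))$, independently of the other arms. Fix a table on which $m_b(n)\to\bar\mu_b$ for every $b$. Almost every table has this property, so it suffices to prove the limits conditionally on it. The symbols $\mathbb P_t$ and $\mathbb E_t$ continue to refer to the agent's posterior.

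On the event $\{\mu_a\ge z+\max_{b\ne a}\mu_b\}$, we have $L_a\ge1/(q_a+e^{-\beta z})$. So Fact 1 gives

$$q_a\ge\mathbb P_t\Big(\mu_a\ge z+\max_{b\ne a}\mu_b\Big)-e^{-\beta z}\qquad(z>0).\tag{16}$$

Call a history *$\epsilon$-settled* if $|m_b-\bar\mu_b|\le\epsilon$ and $N_b\ge1/\epsilon$ for all $b$. Take $z$ in (16) to be half the smallest positive gap. For small $\epsilon$ and $\lambda$, this shows that $q_1\ge1/2$ at every such history.

Fix $a\ne1$. Write $\Delta=\Delta_a$, and let

$$v=\frac1{N_a+1}+\frac1{N_1+1},\qquad\Delta'=m_1-m_a-\lambda\log2\ge\Delta/2.$$

At a settled history, $L_a\le2e^{\beta(\mu_a-\mu_1)}$. So if $q_a>0$, passing from $\mathbb E_t$ to $\mathbb E_t^a$ raises the mean of $\mu_a-\mu_1$ by at least $\lambda\kappa_a+\Delta'$. Under the posterior this variable is Gaussian with variance $v$. Applying (3) to its multiples and optimizing gives

$$\frac{(\lambda\kappa_a+\Delta')^2}{2v}\le\kappa_a\le\log\frac1{q_a}.\tag{17}$$

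Set $t_0=\lceil\beta^{3/2}\rceil$.

**Lemma 4.** *For each small $\epsilon>0$, the following holds with probability tending to one. The history at $t_0$ and all its continuations are $\epsilon$-settled, $N_{t_0,1}\ge t_0/2$, and $N_{t_0,b}\le5\sqrt\beta$ for all $b\ne1$.*

*Proof.* Choose $n_0\ge1/\epsilon$ such that $|m_b(n)-\bar\mu_b|\le\epsilon$ for all $b$ and all $n\ge n_0$. The numbers $m_b(n)$ are bounded. So (16) with $z=1$ provides $p>0$ such that, for all small $\lambda$, we have $q_b\ge p$ whenever $N_b<n_0$. With probability tending to one, every arm therefore has $n_0$ pulls by time $\sqrt\beta$.

From then on $q_1\ge1/2$. Hence $N_1\ge\sqrt\beta$ by time $4\sqrt\beta$, again with probability tending to one. After that, (17) gives $q_b\le\exp(-\Delta_b^2\sqrt\beta/16)$ for any $b\ne1$ with $N_b\ge\sqrt\beta$. A union bound shows that the probability of pulling any such arm between times $4\sqrt\beta$ and $t_0$ tends to zero. ∎

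Let $f(x)=2x/(\Delta+x)^2$. This function increases on $[0,\Delta]$ and has its unique maximum $\theta^\star=1/(2\Delta)$ at $x=\Delta$. Let $\phi:[0,\theta^\star]\to[0,\Delta]$ be its inverse, extended by $\phi(\theta)=\Delta$ for $\theta>\theta^\star$.

**Lemma 5.** *For every $\eta>0$ there is $\epsilon>0$ with the following property. If $\lambda\le\epsilon$, the history is $\epsilon$-settled, $N_1\ge t_0/2$, and $\theta=\lambda N_a$, then:*

1. *$q_a=0$ if $\theta\ge\theta^\star+\eta$;*
2. *$q_a\ge e^{-\beta(\phi(\theta)+\eta)}$ if $\theta\le\theta^\star-\eta$;*
3. *$|\lambda\kappa_a-\phi(\theta)|\le\eta$ if $q_a>0$.*

*Proof.* Otherwise one assertion fails along a sequence with $\epsilon,\lambda\to0$ and $\theta\to\theta_0\in[0,\infty]$. Along it, $\Delta'\to\Delta$. Also $\lambda/v\to\theta_0$, because $\lambda N_1\to\infty$.

If $q_a>0$ along the sequence, then (17) reads

$$\frac\lambda v\le\frac{2\lambda\kappa_a}{(\lambda\kappa_a+\Delta')^2}\le\frac1{2\Delta'}.$$

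Thus $\theta_0\le\theta^\star$, which rules out failure of the first assertion. Every limit point $x_0\in[0,\infty]$ of $\lambda\kappa_a$ also satisfies $f(x_0)\ge\theta_0$, where $f(\infty)=0$. Hence $x_0\ge\phi(\theta_0)$, with equality if $\theta_0=\theta^\star$.

Suppose next that $\theta_0<\theta^\star$, and take any $z\in(\phi(\theta_0),\Delta)$. Every arm has posterior probability at least $1/2$ of lying below $\bar\mu_1+\epsilon$. So the probability in (16) is at least

$$2^{-K}\,\mathbb P_t(\mu_a\ge\bar\mu_1+\epsilon+z)=\exp\Big(-\beta\big[\tfrac12\theta_0(\Delta+z)^2+o(1)\big]\Big).$$

Since $f(z)>\theta_0$, we have $\frac12\theta_0(\Delta+z)^2<z$. Therefore $q_a\ge e^{-\beta z}$ eventually, and so $\lambda\kappa_a\le z$. Letting $z\downarrow\phi(\theta_0)$ rules out failure of the other two assertions. ∎

*Proof of Theorem 2.* Fix a small $\eta$ and choose $\epsilon$ from Lemma 5. Condition on a history at $t_0$ as in Lemma 4.

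*Total pulls.* By the first two assertions of Lemma 5, almost surely

$$\theta^\star-\eta\le\lambda N_{\infty,a}\le\theta^\star+\eta+\lambda.$$

*Load.* By the third assertion, summing over the pulls of $a$ produces a Riemann sum:

$$\lambda^2\sum_{t\ge t_0}\mathbf 1\{A_t=a\}\kappa_{t,a}=\int_0^{\theta^\star}\phi(\theta)\,d\theta+O(\eta)+o(1).$$

The integral equals

$$\Delta\theta^\star-\int_0^\Delta\frac{2x\,dx}{(\Delta+x)^2}=\frac12-(2\log2-1)=c_\star.$$

The martingale $\sum_{t\ge t_0}(\mathbf 1\{A_t=a\}-q_{t,a})\kappa_{t,a}$ has second moment at most $\beta^2(\Delta+\eta)^2\,\mathbb EN_{\infty,a}=O(\beta^3)$. We may therefore replace the indicator by $q_{t,a}$.

Periods before $t_0$ carry a total load of at most $t_0\log K=o(\beta^2)$. After $t_0$, the best arm contributes $q_1\kappa_1\le q_1\log(1/q_1)\le1-q_1$ per period, and the sum of these terms has mean $O(\beta)$. Letting $\eta\downarrow0$ proves the first three limits.

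*Timing.* Fix $x\in(0,\Delta)$ and take $\eta$ small. While $\lambda N_a\le f(x-2\eta)$, Lemma 5 gives $q_a\ge e^{-\beta(x-\eta)}$. The expected time needed to pass this count is $O(\beta e^{\beta(x-\eta)})=o(e^{\beta x})$.

Once $\lambda N_a\ge f(x+2\eta)$, Lemma 5 and (17) give $q_a\le e^{-\beta(x+\eta)}$. The probability of a further pull before time $\lceil e^{\beta x}\rceil$ then tends to zero. This proves the fourth limit.

*Thompson Sampling.* Here $q_{t,b}$ is the posterior probability that $b$ is optimal, and $I_t$ is the entropy of $q_t$. As in Lemma 4, for every $n_0$ this probability is bounded below while $N_{t,b}<n_0$. So every arm is pulled infinitely often.

The conditional Borel–Cantelli lemma gives $\sum_tq_{t,a}=\infty$, while $q_{t,a}\to0$ for $a\ne1$. Since $I_t\ge q_{t,a}\log(1/q_{t,a})$, the lifetime load is infinite. ∎

## C Proof of Theorem 3

The function $\Psi(y)=y^4/(1+y^2)$ is convex and increasing on $[0,\infty)$, and $\Psi(y)\le\min\{y^2,y^4\}\le2\Psi(y)$. Apply Lemma 2 with $r=1$ and with $\mathcal O$ the set of all policies. Together with (6), it gives, for every $T$,

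$$B\,\mathbb E\sum_{t\le T}G_t\le CB^2SH\log A+C\,\mathbb E\sum_t\sum_\pi q_{t,\pi}\Psi(\omega_{t,\pi}).\tag{18}$$

Generate the interaction from one i.i.d. row of outcomes for each state-action pair $x$, where an outcome is a reward and a next state. Let $d_{x,n}$ be the total variation distance between the true outcome law and the empirical law of the first $n$ entries. Set $d_{x,0}=1$.

Given $\mathcal E$, there are at most $S$ possible outcomes. So for $n\ge1$ the conditional mean of $d_{x,n}$ is at most $\frac12\sqrt{S/n}$. By the bounded-differences inequality, $d_{x,n}$ exceeds this mean by $y$ with probability at most $e^{-2ny^2}$. Consequently $\Xi_{x,n}=\exp(\bar n\,d_{x,n}^2/(2S))$ has mean at most 3.

Put $\zeta_{x,n}=1+\log\sup_t\mathbb E_t\Xi_{x,n}$. The maximal inequality for nonnegative martingales and (2) give

$$\mathbb P(\zeta_{x,n}>1+y)\le3e^{-y},\qquad\sup_t\|d_{x,n}\|_t\le\sqrt{2S\zeta_{x,n}/\bar n}.$$

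Fix an episode. Write $d_x$ for $d_{x,n}$ at the current visit count, and let $\rho_x=\|d_x\|_t\le1$. Let $\mathsf E^\pi$ and $\widehat{\mathsf E}^\pi$ average over the pairs $x_1,\dots,x_H$ visited by $\pi$ in the true and empirical MDPs, respectively. The empirical MDP is defined arbitrarily at unvisited pairs.

Couple the two trajectories until their first disagreement. This shows that their total variation distance is at most each of $\mathsf E^\pi\sum_hd_{x_h}$ and $\widehat{\mathsf E}^\pi\sum_hd_{x_h}$. In particular, $\mu_\pi$ is within $\widehat{\mathsf E}^\pi\sum_hd_{x_h}$ of its empirical value.

The empirical occupancies are $H_t$-measurable. The triangle inequality for $\|\cdot\|_t$, followed by a change of trajectory law, therefore gives

$$w_t(\mu_\pi)\le C\,\widehat{\mathsf E}^\pi\sum_h\rho_{x_h}\le C\,\mathsf E^\pi\sum_h(\rho_{x_h}+Hd_{x_h}).$$

Apply Jensen's inequality, and average over $\mathcal E$ and $\pi\sim q_t$. Along the episode's actual trajectory, we obtain

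$$\sum_\pi q_{t,\pi}\Psi(\omega_{t,\pi})\le\mathbb E_t\Big[\frac1H\sum_h\Psi\big(CBH^2(\rho_{x_h}+d_{x_h})\big)\Big].$$

For each $(x,n)$, at most one episode both starts with visit count $n$ and visits $x$. That episode visits $x$ at most $H$ times. With $Q=SH^4B^2$, the last expectation in (18) is therefore at most

$$\begin{aligned}\sum_x\sum_{n\ge0}\mathbb E\,\Psi\Big(CBH^2\big(\sqrt{2S\zeta_{x,n}/\bar n}+d_{x,n}\big)\Big)&\le CSA\sum_{n\ge0}\min\Big\{\frac Q{\bar n},\frac{Q^2}{\bar n^2}\Big\}\\&\le CSAQ\log(2Q).\end{aligned}$$

This also dominates the first term on the right of (18). Letting $T\to\infty$ and applying Fact 2 completes the proof. ∎
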